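\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage[round,authoryear]{natbib}
\usepackage{amsmath,amssymb,amsthm,booktabs,parskip}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator*{\argmin}{arg\,min}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{claim}{Claim}
\newtheorem{corollary}{Corollary}

\title{PRISM Provably Accelerates Newton--Schulz:\\ Convergence Rates for Every Degree with a One-Row Sketch}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Newton--Schulz iterations compute the matrix sign, the polar factor and square roots by matrix multiplication alone. PRISM (Yang et al., 2026) refits one coefficient of the iteration at each step by sketched least squares. Its convergence theorem covers only the cubic iteration, needs more than 1300 sketch rows, and shows no speedup.
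We prove that for every odd degree at least three and every sketch, the residual of PRISM never exceeds that of Newton--Schulz. We then prove acceleration. For a Frobenius-normalized input with smallest singular value $\sigma$, the leading term of the iteration count drops from $1.71\log_2(1/\sigma)$ to at most $1.29\log_2(1/\sigma)$ in the cubic case, and from $1.10\log_2(1/\sigma)$ to at most $0.81\log_2(1/\sigma)$ in the quintic case. A single Gaussian row, drawn once, suffices. In fixed dimension, exact fitting attains the best leading constant that the range of the coefficient allows. A lower bound identifies the regime in which a constant-factor speedup can be guaranteed.
\end{abstract}

\section{Introduction}

The Muon and Shampoo optimizers \citep{jordan,gupta} repeatedly evaluate polar factors and inverse roots. Polynomial iterations of Newton--Schulz type suit this task because they use only matrix products. Their weakness is a long initial phase, during which a small singular value $\sigma$ grows by only a constant factor per step. If a lower bound on $\sigma$ is available, the coefficients can be tuned in advance to shorten this phase \citep{chen,amsel,grishina}.

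\citet{yang} proposed PRISM for the case where no such bound is available. It treats the top coefficient of the Newton--Schulz polynomial as a free parameter and chooses it to minimize the Frobenius norm of the next residual, or of a sketch of that residual. For the cubic iteration, their Theorems 1 and 2 bound the residual $R_k=I-X_k^2$ by
\begin{equation}\label{eq:old}
\|R_k\|_2\le\|R_0\|_2^{2^{k-2}}\quad\text{(exact fit)},\qquad
\|R_k\|_2\le\|R_0\|_2^{2^{k-3}}\quad\text{(sketched fit)}.
\end{equation}
The second bound holds with probability $1-\delta$ for Gaussian sketches with $p\ge48(\log n+\log(1/\delta)+\log k+27.6)$ rows.

These bounds leave three of their experimental findings unexplained. First, PRISM is observed to be faster than Newton--Schulz, yet \eqref{eq:old} is weaker than the classical bound $\|R_0\|_2^{2^k}$. Second, five sketch rows are enough in practice. Third, most of the experiments use the quintic iteration, for which no theorem is given. We address all three points for the same algorithm, with the same coefficient ranges.

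\textbf{Contributions.}
\begin{itemize}
\item \textbf{No slowdown for any degree or sketch.} At every step, the residual norm of PRISM is at most that of classical Newton--Schulz (Theorem~\ref{thm:dom}). This removes from \eqref{eq:old} the delay, the condition on $p$, the failure probability and the restriction to cubics.
\item \textbf{Acceleration with explicit constants.} For Frobenius-normalized inputs, the leading term of the iteration count is smaller than that of Newton--Schulz by a constant factor, in every degree (Theorem~\ref{thm:acc}, Table~\ref{tab}). If the spectrum occupies few dyadic scales, no sequence of admissible coefficients has a better leading term.
\item \textbf{One sketch row is enough.} A single reused Gaussian row gives the same explicit constants. A fresh row at each step still gives a constant-factor speedup (Theorem~\ref{thm:sketch}).
\item \textbf{Limits of the method.} A constant-factor speedup can be guaranteed exactly when the scaled condition number is polynomially bounded in $1/\sigma$. Among bounds that depend only on $\sigma$, Theorem~\ref{thm:dom} is exact (Theorem~\ref{thm:lower}).
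\end{itemize}

\begin{table}[t]
\centering
\caption{Coefficient of $\log_2(1/\sigma)$ in the iteration count when $\|A\|_F\le1$, to three decimals. The last column is a lower bound for every coefficient sequence in PRISM's range. Exact fitting attains it in fixed dimension.}\label{tab}
\begin{tabular}{lcccc}
\toprule
Iteration & Bound \eqref{eq:old} & Newton--Schulz & PRISM, any dimension & Lower limit\\
\midrule
Cubic ($d=1$) & 2 & 1.710 & $\le1.286$ & 1\\
Quintic ($d=2$) & none & 1.103 & $\le0.801$ & 0.641\\
Degree seven ($d=3$) & none & 0.886 & $\le0.841$ & 0.756\\
\bottomrule
\end{tabular}
\end{table}

\section{Related Work}

\textbf{Polynomial iterations with prescribed coefficients.} The Newton--Schulz iterations of all orders, and their residual bounds, belong to the Pad\'e theory of \citet{kenney}; see also \citet{higham08}. Given spectral bounds, one can accelerate them by non-monotone scaling \citep{rubensson,chen} or by minimax design \citep{amsel,grishina}. When $\sigma$ is known, the minimax schedules are optimal among compositions of the given degree, and we do not claim that PRISM outperforms them.

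\textbf{Coefficients computed from the input.} Minimizing the Frobenius residual at each step is an established device for approximate inverses \citep{chow}. \citet{krstic} study Schulz-type inversion with variable coefficients. \citet{topollai} estimate the spectrum from moments of the Newton--Schulz iterates, select a precomputed schedule, and bound the error of the predicted spectral averages. To our knowledge, \eqref{eq:old} is the best previous convergence guarantee for PRISM.

\textbf{Proof techniques.} We take from \citet{yang} the scalar residual recursion and the idea of following intervals under it. Viewing a line search as a transformation of a spectral measure goes back to \citet{akaike}. In the cubic case, our one-step estimate is the variance inequality of \citet{bhatia} applied to such a measure.

\section{The PRISM Iteration}\label{sec:alg}

Let $f(x)=(1-x)^{-1/2}=\sum_{j\ge0}c_jx^j$, where $c_j=4^{-j}\binom{2j}{j}$, and let $f_d$ be its Taylor polynomial of degree $d\ge1$. Put $g_d(x;\alpha)=f_{d-1}(x)+\alpha x^d$.

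\begin{center}
\fbox{\begin{minipage}{0.93\textwidth}
\textbf{PRISM for the matrix sign \citep{yang}.} Start from $X_0=A$. At step $k$, take a sketch $S_k\in\mathbb R^{p\times n}$, put $R_k=I-X_k^2$, and compute
\[
\alpha_k=\argmin_{\alpha\in[\ell,u]}\bigl\|S_k\bigl(I-X_k^2g_d(R_k;\alpha)^2\bigr)\bigr\|_F^2,\qquad X_{k+1}=X_k\,g_d(R_k;\alpha_k).
\]
\end{minipage}}
\end{center}

\emph{Exact fitting} means $S_k=I$. The minimizer turns out to be unique unless the loss is constant, and in that case we take $\alpha_k=\ell$. We use
\[
[\ell,u]=[1/2,1]\ \ (d=1),\qquad[\ell,u]=[3/8,29/20]\ \ (d=2),\qquad[\ell,u]=[c_d,2c_d]\ \ (d\ge3).
\]
The first two ranges are those of \citet{yang}. They give none for $d\ge3$, and ours extends their cubic range. The constant choice $\alpha_k=\ell=c_d$ is classical Newton--Schulz, whose residuals we denote by $R_k^{\rm NS}$. One step multiplies a very small eigenvalue by a factor between
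\[
\lambda=g_d(1;\ell)=(2d+1)c_d\qquad\text{and}\qquad\Lambda=g_d(1;u).
\]
Thus $(\lambda,\Lambda)=(3/2,2)$ for $d=1$, and $(\lambda,\Lambda)=(15/8,59/20)$ for $d=2$.

\section{Matrix Sign: How Much PRISM Gains and How Small the Sketch Can Be}

Throughout, $A\in\mathbb R^{n\times n}$ and $A^2$ is symmetric with eigenvalues $0<s_1^2\le\dots\le s_n^2\le1$, where $s_i>0$. This is the setting of \citet{yang}, with the positivity needed to define $\sign(A)=A(A^2)^{-1/2}$ made explicit. Arithmetic is exact. We write
\[
\sigma=s_1,\qquad\kappa=\frac{\sqrt{\tr A^2}}{\sigma},\qquad L=\log_\lambda\frac1\sigma,\qquad K=\min\{k:\|R_k\|_2\le3/4\}.
\]
For symmetric $A$, $\kappa$ is the scaled condition number $\|A\|_F\|A^{-1}\|_2$. The usual normalization $\|A\|_F\le1$ gives $\kappa\le1/\sigma$. The number $K$ is the length of the initial phase. For Newton--Schulz it lies between $L-2$ and $L+1$, by Lemma~\ref{lem:progress}. The constant $C$, and constants hidden in $O(\cdot)$, depend only on $d$.

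\subsection{A Guarantee for Arbitrary Sketches}

A sketch only reweights the eigenvalues of $R_k$ in the least-squares loss. Whatever the weights, $\alpha_k$ cannot exceed the value that sends the largest eigenvalue of $R_k$ to zero, unless that value is below $\ell$. This fact alone rules out any slowdown.

\begin{theorem}\label{thm:dom}
Let $d\ge1$, and let $S_0,S_1,\dots$ be arbitrary matrices with $n$ columns. Then $X_k\to\sign(A)$, and for all $k\ge0$,
\[
\|R_k\|_2\le\|R_k^{\rm NS}\|_2\le\|I-A^2\|_2^{(d+1)^k},\qquad\|R_{K+k}\|_2\le(3/4)^{(d+1)^k}.
\]
\end{theorem}

\paragraph{\em Remark.} The proof is in Appendix~\ref{app:dom}. The sketches may have one row and may depend on the iterates. By the last inequality, a residual $\varepsilon<3/4$ is reached within $K+\lceil\log_{d+1}\log_{4/3}(1/\varepsilon)\rceil$ steps. It therefore remains to estimate $K$.

\subsection{Acceleration by Exact Fitting}

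Small eigenvalues of $X_k$ pull $\alpha_k$ upward, and nearly converged ones pull it toward $\ell$. A given step may therefore gain nothing over Newton--Schulz. We show that such steps cannot be too frequent, using the potential
\[
\Phi_k=\tr\bigl((I-R_k)R_k^2\bigr).
\]
Let $G_k=g_d(1;\alpha_k)$. In the initial phase, the contribution of the smallest eigenvalue to $\Phi_k$ grows by a factor of about $G_k^2$. We prove that the optimality condition for $\alpha_k$ forces
\[
\Phi_{k+1}\le G_k^2\,(G_k/\Lambda)^m\,\Phi_k,\qquad m=\begin{cases}7,&d=1,\\2d^2,&d\ge2.\end{cases}
\]
So each step with $G_k<\Lambda$ raises the share of the smallest eigenvalue in $\Phi_k$. That share is initially at least of order $\kappa^{-2}$, and it cannot exceed one. Put $\gamma=2/m$, so that $\gamma=2/7$ for $d=1$ and $\gamma=1/d^2$ for $d\ge2$.

\begin{theorem}\label{thm:acc}
Let $d\ge1$. Every sequence of coefficients in $[\ell,u]$ has $K\ge\log_\Lambda\frac1{2\sigma}$. With exact fitting, the following hold.
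\begin{enumerate}
\item[(a)] $\displaystyle K\le\Bigl\lceil\log_\Lambda\frac1\sigma+\gamma\log_\Lambda\kappa\Bigr\rceil$.
\item[(b)] If $s_1,\dots,s_n$ lie in the union of $q$ of the intervals $(2^{-j-1},2^{-j}]$, then $\displaystyle K\le\log_\Lambda\frac1\sigma+Cq\ln\ln\frac{16n}\sigma$.
\end{enumerate}
\end{theorem}

\paragraph{\em Remark.} The proof is in Appendix~\ref{app:acc}. If $\|A\|_F\le1$, part (a) gives $K\le\lceil(1+\gamma)\log_\Lambda(1/\sigma)\rceil$. This has a smaller leading constant than Newton--Schulz for every $d$. For $d\le2$ see Table~\ref{tab}. For $d\ge3$, the bound $\lambda^2\le2d+1\le e^{d-1}$ gives $\gamma\ln\lambda\le\frac{d-1}{2d^2}<\frac1{2d+2}\le\ln(\Lambda/\lambda)$. Since one can take $q\le n$, part (b) gives $K=(1+o(1))\log_\Lambda(1/\sigma)$ as $\sigma\to0$ with $n$ fixed.

\subsection{Acceleration with a One-Row Sketch}

A \emph{Gaussian sketch} has independent $\mathcal N(0,1/p)$ entries.\footnote{Theorem 2 of the January 2026 version of \citet{yang} prints the mean as $1$, which we read as $0$. Theorem~\ref{thm:dom} covers either choice.} Our analysis does not ask the sketch to approximate the loss. It uses only the sign of the derivative of the sketched loss.

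\begin{theorem}\label{thm:sketch}
Let $d\ge1$, $\sigma<1$ and $\delta\in(0,1)$. Each of the following holds with probability at least $1-\delta$.
\begin{enumerate}
\item[(a)] If one Gaussian sketch with $p\ge1$ rows is used at all steps, then
\[
K\le\Bigl\lceil\log_\Lambda\frac1\sigma+\gamma\log_\Lambda\kappa+\frac\gamma p\log_\Lambda\frac1\delta\Bigr\rceil.
\]
\item[(b)] If the $S_k$ are independent Gaussian sketches with $p\ge2$ rows, then
\[
K\le\Bigl\lceil\frac{\log_\Lambda(1/\sigma)+\gamma\log_\Lambda\kappa+p^{-1/2}\ln(1/\delta)}{1-p^{-1/2}}\Bigr\rceil.
\]
\item[(c)] If the $S_k$ are independent Gaussian sketches with $p\ge1$ rows, then
\[
K\le L-C^{-1}L\,(\kappa/\delta)^{-8/L}+1.
\]
\end{enumerate}
With exact fitting, the bound in (c) holds deterministically with $\delta=1$.
\end{theorem}

\paragraph{\em Remark.} The proof is in Appendix~\ref{app:sketch}. For $p=1$ and $\delta=10^{-3}$, part (a) adds at most three cubic steps or two quintic steps to Theorem~\ref{thm:acc}(a). If $\|A\|_F\le1$ and $\delta\ge\sigma$, then $(\kappa/\delta)^{-8/L}\ge\lambda^{-16}$, so part (c) saves a constant fraction of $L$.

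\subsection{Limits of Least-Squares Fitting}

Our acceleration bounds weaken as $\kappa$ grows. This is unavoidable, because a spectrum can supply a new, heavy, nearly converged cluster at every step.

\begin{theorem}\label{thm:lower}
Consider exact fitting on diagonal matrices $A$ of any size, with entries in $[\sigma,1]$ and smallest entry $\sigma\in(0,1)$.
\begin{enumerate}
\item[(a)] For every $k$, $\sup_A\|R_k\|_2=\|R_k^{\rm NS}\|_2$. (The right side depends only on $\sigma$, $k$ and $d$.)
\item[(b)] If $\sigma<1/2$, then for every $N\ge1$ there is such a matrix with $\kappa\le N$ and
\[
K\ge L-CL\,N^{-1/(CL)}-C.
\]
\end{enumerate}
\end{theorem}

\paragraph{\em Remark.} The proof is in Appendix~\ref{app:lower}. Together with Theorem~\ref{thm:sketch}(c), it places the worst-case saving $L-K$ over inputs with $\kappa\le N$ between $C^{-1}LN^{-8/L}-1$ and $CLN^{-1/(CL)}+C$. As $\sigma\to0$, this saving is a constant fraction of $L$ if and only if $\ln N=O(\ln(1/\sigma))$.

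\section{Square Roots and Orthogonalization}

PRISM extends to two further problems through their classical connection with the sign function \citep{higham97,higham08}. For the polar factor of a matrix $A$ with full column rank, use $R_k=I-X_k^TX_k$ and put $B=A^TA$. For a symmetric positive definite $A$, add the sequence $Y_0=I$, $Y_{k+1}=g_d(R_k;\alpha_k)Y_k$, use $R_k=I-X_kY_k$, and put $B=A$. In both cases $\alpha_k$ minimizes $\|S_kR_{k+1}\|_F^2$.

\begin{corollary}
If $\|A\|_2\le1$, the bounds of Theorems~\ref{thm:dom}--\ref{thm:sketch} hold for both iterations with $B$ in place of $A^2$. The relative spectral-norm error in the polar factor, in $A^{1/2}$, and in $A^{-1/2}$ is at most $\|R_k\|_2$.
\end{corollary}

\begin{proof}
As for the sign, $R_0=I-B$ and $I-R_{k+1}=(I-R_k)g_d(R_k;\alpha_k)^2$. The proofs of the bounds use only this recursion. Each $g_d(R_k;\alpha_k)$ is a positive definite polynomial in $B$. Hence each iterate equals its target times $(I-R_k)^{1/2}$. Finally, $|1-\sqrt{1-x}|\le|x|$.
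\end{proof}

\section{Conclusion}

Least-squares fitting of one coefficient never slows Newton--Schulz down. Under Frobenius normalization it shortens the initial phase by a constant factor, in every degree and with a single sketch row. Our results count iterations in exact arithmetic, and we report no experiments. Theorem~\ref{thm:lower} shows that $\gamma$ cannot be replaced by zero, but we have not determined its best value. The constant we obtain for a fresh one-row sketch is small and has not been optimized.

\appendix
\section{Proofs}

\subsection{The scalar recursion}

Write $\tau=\alpha-c_d\in[0,\bar\tau]$, where $\bar\tau=43/40$ if $d=2$ and $\bar\tau=c_d$ otherwise. Define
\[
g(x,\tau)=f_d(x)+\tau x^d,\quad h(x,\tau)=1-(1-x)g(x,\tau)^2,\quad H(x)=h(x,0),\quad G=g(1,\tau)=\lambda+\tau.
\]
Fix an orthonormal eigenbasis $v_1,\dots,v_n$ of $A^2$. The corresponding eigenvalues of $R_k$ satisfy $x_{0,i}=1-s_i^2$ and $x_{k+1,i}=h(x_{k,i},\tau_k)$. The loss at step $k$ is
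\[
\sum_iw_{k,i}\,h(x_{k,i},\tau)^2,\qquad w_{k,i}=\|S_kv_i\|_2^2.
\]
Put $\bar a=5/27$ for $d=1$, $\bar a=1/3$ for $d=2$, and $\bar a=1/5$ for $d\ge3$. Let $\mathcal I=[-\bar a,1)$.

All coefficients of $g$ lie in $[0,3/2]$, so $0<g\le G$ on $\mathcal I$. Also $g(-a,\tau)\le1$ for $0\le a\le\bar a$. This is clear for $d=1$, follows from $\alpha a\le1/2$ for $d=2$, and follows from $\frac58a^2/(1-a)\le a/2$ for $d\ge3$.

The relation $2(j+1)c_{j+1}=(2j+1)c_j$ gives $f_d-2(1-x)f_d'=\lambda x^d$. Hence
\begin{equation}\label{eq:dx}
\partial_xh=(2d+1)\alpha\,g\,x^{d-1}(x-x_*),\qquad x_*=\frac{2d\tau}{(2d+1)\alpha}.
\end{equation}
In particular $H'=\lambda x^df_d$. So $H$ is a combination of $x^{d+1},\dots,x^{2d+1}$ with positive coefficients summing to one, and
\begin{equation}\label{eq:H}
|H(x)|\le|x|^{d+1}\ \text{ on }[-1,1],\qquad H(x)\ge2c_{d+1}x^{d+1}\ \text{ on }[0,1].
\end{equation}
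The $c_j$ are the moments of the arcsine law. Therefore
\[
b(x):=\frac{f(x)-f_d(x)}{x^d}=\sum_{j\ge1}c_{d+j}x^j=\int_0^1\frac{xs^{d+1}}{1-xs}\,\frac{ds}{\pi\sqrt{s(1-s)}}
\]
is increasing on $\mathcal I$, and $|b(-a)|\le c_{d+1}a$ for $a\ge0$. Factoring differences of squares gives
\begin{equation}\label{eq:fac}
h=x^d\,(b(x)-\tau)\,(1-x)(f+g),\qquad H-h=\tau x^d(1-x)(f_d+g).
\end{equation}
Let $t\in[0,1)$ solve $b(t)=\tau$, and let $\omega(\tau)=-h(x_*,\tau)$. By \eqref{eq:dx} and \eqref{eq:fac}, the map $h(\cdot,\tau)$ has the following shape.
\begin{itemize}
\item On $[-\bar a,0]$ it has sign $(-1)^{d+1}$, and $|h|$ increases with $|x|$.
\item On $[0,t]$ it takes values in $[-\omega(\tau),0]$.
\item On $[t,1]$ it is increasing, and $0\le h\le H$.
\end{itemize}
The overshoot $\omega(\tau)=\max_{x\in[0,1]}(1-x)g^2-1$ is convex and nondecreasing in $\tau$, with $\omega(0)=0$.

To describe the loss and the potential, define
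\[
\phi(x)=(1-x)x^2,\qquad z=\frac{gh}{x^d},\qquad\zeta=\frac zG,\qquad y=x^{2d-2}\zeta.
\]
Here $z$ is a polynomial in $(x,\tau)$. With $P=\sqrt{1-h}=\sqrt{1-x}\,g$, direct substitution gives
\begin{equation}\label{eq:key}
z=P(1+P)(b(x)-\tau),\qquad\partial_\tau(h^2)=-4G\,\phi(x)\,y,\qquad\phi(h)=G^2\phi(x)\,y\,\zeta.
\end{equation}

\subsection{Technical lemma}

For $r\in(0,1)$, a \emph{box of level $r$} is the following interval, or one of the following two if $d=2$:
\[
\begin{array}{ll}
d=1:&[-\min(0.54r,\bar a),\ r];\\[2pt]
d=2:&[-\min(r/2,\bar a),\ r]\ \text{ (type I)},\qquad[-\min(3r/4,\bar a),\ r/2]\ \text{ (type II)};\\[2pt]
d\ge3:&[-\min(3r/5,\bar a),\ r].
\end{array}
\]

\begin{lemma}\label{lem:main}
Let $x\in\mathcal I$ and $\tau\in[0,\bar\tau]$.
\begin{enumerate}
\item $h(x,\tau)\in\mathcal I$, and $h(x,\tau)\le1/4$ if $x\le0$.
\item If $J$ is a box of level $r$ and $\tau\le b(\max J)$, then $h(J,\tau)$ lies in a box of level $H(r)$.
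\item If $x\ge0$, then $h\le x\,(g/G)^2$.
\item $|\zeta|\le1$, and $\rho=(G/\Lambda)^m$ satisfies
\begin{equation}\label{eq:rho}
y\ge-\rho,\qquad y\zeta\le\rho+(1-\rho)y.
\end{equation}
Every $\rho\in[0,1]$ with $\rho\ge-\zeta$ also satisfies \eqref{eq:rho}.
\item $\zeta$ is strictly decreasing in $\tau$.
\end{enumerate}
\end{lemma}

The lemma follows from six claims. The first gives item 1, in view of the shape of $h$.

\begin{claim}\label{cl:est}
Let $0\le a\le\bar a$.
\begin{itemize}
\item If $d=1$, then $\omega\le\omega(\bar\tau)=\frac5{27}$ and $h(-a,\tau)\le F_1(a,\tau):=\frac34a^2-\frac14a^3+\tau a(2+a)<\frac14$.
\item If $d=2$, then $\omega<\frac13$, $\omega\le\min(\frac13\tau^2,\frac5{16}\tau)$, and $-h(-a,\tau)\le F_2(a,\tau):=\frac58a^3+(2+\frac32a)\tau a^2\le0.97a$.
\item If $d\ge3$, then $t\le\frac47$, $\omega\le\frac35H(t)<\frac15$, and $|h(-a,\tau)|\le\frac{12}5c_{d+1}a^d(\frac73t+a)\le\frac a2$.
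\end{itemize}
\end{claim}

\begin{proof}
For $d=1$ we have $H=\frac34x^2+\frac14x^3$ and $h(x,\bar\tau)=-x+x^2+x^3$. The latter equals $-5/27$ at $x_*=1/3$. The bound $F_1$ follows from \eqref{eq:fac}, since at $x=-a$ we have $(1+a)(f_1+g)\le(1+a)(2-a)\le2+a$.

For $d=2$ we have $H=\frac58x^3+\frac{15}{64}x^4+\frac9{64}x^5$. The bound $F_2$ follows from \eqref{eq:fac}, using $-H(-a)\le\frac58a^3$, $(1+a)f_2(-a)\le1+a/2$ and $g(-a,\tau)\le1$. Next, integrate \eqref{eq:dx} and substitute $\tau=\frac54\alpha x_*$ and $\alpha(1-\frac54x_*)=\frac38$:
\[
\omega=5\alpha\Bigl(\frac{x_*^3}6+\frac{x_*^4}{24}+\frac{\alpha x_*^5}{20}\Bigr)=\frac{64}{45}\,\tau^2\Bigl(x_*-x_*^2-\frac{x_*^3}5\Bigr).
\]
Since $x^3\ge\frac34x-\frac14$ for $x\ge0$, the last bracket is below $0.231$. Hence $\omega\le\tau^2/3$. At $\bar\tau$ we have $x_*=86/145$ and $\omega<0.329$. Convexity then gives $\omega\le5\tau/16$.

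For $d\ge3$ we have $c_{j+1}/c_j\ge7/8$ for $j\ge d$. So $b(4/7)\ge c_d$, and $t\le4/7$. For $0\le x\le t$, the integral formula for $b$ gives $b(t)-b(x)\le\frac{49}9c_{d+1}(t-x)$. Also $x^d(t-x)\le\frac{27}{256}t^{d+1}$, and $(1-x)(f+g)\le2$ because all coefficients of $f$ and $g$ are at most one. By \eqref{eq:fac} and \eqref{eq:H}, $\omega\le\frac{147}{256}H(t)\le\frac35H(t)$. At $x=-a$, use $\tau=b(t)\le\frac73c_{d+1}t$ and $(1+a)(f+g)\le\frac{12}5$ in \eqref{eq:fac}.
\end{proof}

Item 1 implies $P\le2/\sqrt3$ on $\mathcal I$. By \eqref{eq:fac} and \eqref{eq:key}, for $0\le a\le\bar a$ and $-a\le x<1$,
\begin{equation}\label{eq:crude}
|h-H|\le\tfrac83\tau|x|^d,\qquad-z\le\tfrac52\bigl(\tau+|b(-a)|\bigr).
\end{equation}

\begin{claim}\label{cl:ratio}
The ratio $\omega(b(t))/H(t)$ is nondecreasing in $t>0$.
\end{claim}

\begin{proof}
The function $e(t)=1-\sqrt{1-H(t)}=\sqrt{1-t}\,t^db(t)$ is increasing. For fixed $v\in(0,1]$, put
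\[
Q(t)=\frac{\sqrt{1-h(vt,b(t))}-1}{e(t)}=v^d\sqrt{\frac{1-vt}{1-t}}\Bigl(1-\frac{b(vt)}{b(t)}\Bigr)\ge0.
\]
Since $b$ has nonnegative coefficients, $\ln b$ is a convex function of $\ln t$. So $b(vt)/b(t)$ is nonincreasing, and $Q$ is nondecreasing. Hence $-h(vt,b(t))/H(t)=Q(2+Qe)/(2-e)$ is nondecreasing. Take the supremum over $v$.
\end{proof}

\begin{claim}
Item 2 holds.
\end{claim}

\begin{proof}
Let $-a=-a(r)$ be the left endpoint of $J$. We have $t\le\max J\le r$. By item 1, the image of $J$ never goes below $-\bar a$. The nonnegative part of $J$ is mapped into $[-\omega,H(\max J)]$. It remains to compare $\omega$ and $h(-a,\tau)$ with $H(r)$.

\emph{Case $d\ge3$.} Claim~\ref{cl:est} and \eqref{eq:H} give $\omega\le\frac35H(r)$ and
\[
|h(-a,\tau)|\le\tfrac65\bigl(\tfrac35\bigr)^d\bigl(\tfrac73+\tfrac35\bigr)H(r).
\]
The factor is below $3/5$ for $d\ge4$. For $d=3$ it is below $1$, which suffices because then $h(-a,\tau)\ge0$.

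\emph{Case $d=1$.} The value of $t$ at $\bar\tau$ is $\bar t=(\sqrt5-1)/2$, and $H(\bar t)>0.345$. Claim~\ref{cl:ratio} gives $\omega\le\frac{5/27}{0.345}H(r)\le0.54H(r)$. We must also show $h(-a,\tau)\le H(r)$. For $r\ge\bar t$ this follows from $F_1<1/4$.

For $r\le\bar t$ it suffices to show $F_1(a(r),b(r))\le H(r)$. The function $a(r)$ is linear up to $r_1=250/729$ and constant afterwards. On each piece $F_1(a(r),b(r))/r^2$ is convex, being an affine function plus a nonnegative combination of integer powers of $r$. The function $H(r)/r^2$ is affine. So only the endpoints need checking. As $r\to0$, at $r_1$ (where $b(r_1)<0.1814$), and at $\bar t$, the ratio $F_1/H$ is at most $0.832$, $0.993$ and $0.656$, respectively.

\emph{Case $d=2$.} Abbreviate $H=H(r)$. The image of $J$ lies in $[-a',h(\max J,\tau)]$, where $a'=\max(\omega,F_2(a,\tau))<1/3$. We use the values $H(2/3)=1/4$, $H(4/5)>0.46$ and $H(9/10)>2/3$.

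\emph{Step 1: $a'\le\frac34H$.} This is immediate for $r\ge4/5$, so let $r<4/5$. Since $b(4/5)<\bar\tau$, Claim~\ref{cl:ratio} gives $\omega\le\frac{1/3}{0.46}H\le\frac34H$. For $F_2$, compare with $\underline H=\frac58r^3+\frac{15}{64}r^4\le H$. As before, $F_2(a(r),b(\max J))/r^3$ is convex on each piece of $a(r)$, and $\underline H/r^3$ is affine. We have
\[
b(2/9)<0.0864,\qquad b(2/5)<0.194,\qquad b(2/3)<0.5222,\qquad b(4/5)<0.932.
\]
These give the following upper bounds on $F_2/\underline H$ at the endpoints, all below $3/4$:
\[
\begin{array}{l|ccc}
&r\to0&\text{breakpoint of }a(r)&r=4/5\\\hline
\text{type I}&0.375&0.727\quad(r=2/3)&0.678\\
\text{type II}&0.704&0.737\quad(r=4/9)&0.186
\end{array}
\]
If $h(\max J,\tau)\le H/2$, the image therefore lies in the type II box of level $H$. This always happens when $J$ has type II, because $H(r/2)\le H/8$.

\emph{Step 2: if $J$ has type I and $h(r,\tau)>H/2$, then $a'\le H/2$.} This places the image in the type I box and completes the proof. By \eqref{eq:fac}, the hypothesis says
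\begin{equation}\label{eq:hyp}
\tau r^2(1-r)\bigl(2f_2(r)+\tau r^2\bigr)<H/2.
\end{equation}
Note that $F_2\le\frac5{216}+\frac5{18}\tau$. There are four ranges of $r$.
\begin{itemize}
\item If $r\le2/3$, then $(1-r)f_2(r)\ge1/2$, so $\tau r^2<H/2$. Hence $F_2\le\frac18H+\frac58\tau r^2\le\frac7{16}H$. Claims~\ref{cl:est} and~\ref{cl:ratio} give $\omega\le\frac43b(2/3)^2H<H/2$.
\item If $2/3<r\le4/5$, then $r^2(1-r)f_2(r)\ge0.128\cdot1.5$, so $\tau<1.31H$. Hence $\omega\le\frac5{16}\tau<H/2$. Since $H>1/4$, also $F_2\le(0.093+0.364)H<H/2$.
\item If $4/5<r<9/10$, then $\tau<\frac85H$. Indeed, otherwise $\tau>0.7$. The function $r^2(1-r)(2f_2(r)+0.7r^2)$ has logarithmic derivative at most $\frac4r-\frac1{1-r}<0$ and exceeds $5/16$ at $r=9/10$, which contradicts \eqref{eq:hyp}. Hence $\omega\le\frac5{16}\tau<H/2$. Since $H>5/12$, also $F_2\le\frac5{216}+\frac49H<H/2$.
\item If $r\ge9/10$, then $a'<1/3<H/2$.\qedhere
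\end{itemize}
\end{proof}

\begin{claim}
Item 3 holds.
\end{claim}

\begin{proof}
Differentiating $f_d-2(1-x)f_d'=\lambda x^d$ at $x=1$ gives $f_d'(1)=d\lambda/3$. The weighted AM--GM inequality yields $g/G\ge x^\nu$, where $\nu=d(\lambda/3+\tau)/(\lambda+\tau)$. If $\tau\le\lambda/3$, then $\nu\le d/2$, so $h\le x^{d+1}\le x(g/G)^2$.

The only remaining case is $d=2$ with $\tau>5/8$. Then $\tau>c_3+c_4$, so $g\ge f_4$ on $[0,1]$. By \eqref{eq:H} for degree four, $h\le x^5\le x(g/G)^2$.
\end{proof}

\begin{claim}
Item 4 holds.
\end{claim}

\begin{proof}
If $\zeta>0$, then $x>t$ and $h\le x^{d+1}$, so $\zeta\le1$. Thus for $\zeta\ge0$ we have $y\zeta\le y\le1$, and \eqref{eq:rho} holds for every $\rho\in[0,1]$.

Now let $\zeta<0$, so that $x<t$. The second inequality of \eqref{eq:rho} reads $|y|(|\zeta|+1-\rho)\le\rho$. Since $|y|\le|\zeta|$, either of the following implies \eqref{eq:rho}:
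\[
\text{(i)}\ \ |\zeta|\le\rho,\qquad\qquad\text{(ii)}\ \ |y|(1+|\zeta|)\le\rho.
\]
Condition (i) proves the last sentence of item 4. We now check $|\zeta|\le1$ and one of (i), (ii) for $\rho=(G/\Lambda)^m$.

\emph{Case $d=1$.} Here $z=-2\tau+3\alpha(1-\alpha)x+\alpha^2(3-\alpha)x^2+\alpha^3x^3$. For $x\ge0$ this is at least $-2\tau$. For $x=-a$ with $0\le a\le5/27$, the bound $\alpha^2(3-\frac65\alpha)\ge\frac35$ gives
\[
z\ge-2\tau-\tfrac34a+\tfrac35a^2\ge-2\tau-\tfrac18.
\]
So $|z|\le2G-23/8$. With $v=G/2$, condition (i) follows from $2v\le v^8+23/16$. This holds by AM--GM:
\[
v^8+7\cdot\tfrac{23}{112}\ge8v\bigl(\tfrac{23}{112}\bigr)^{7/8}\ge2v,
\]
where the last step uses $(23/28)^7>1/4$.

\emph{Case $d=2$.} Since $|b(-1/3)|=\frac{63}8-\frac92\sqrt3<0.081$, \eqref{eq:crude} gives
\[
|\zeta|\le\theta:=\tfrac52\,(1-1.794/G)<1.
\]
Also $1/\rho=(2.95/1.794)^8(1-0.4\theta)^8\le53.5\,e^{-3.2\theta}$. For $x<0$ we have $|y|\le\theta/9$, so
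\[
\frac{|y|(1+|\zeta|)}\rho\le\frac{53.5}9\,\theta e^{-2.2\theta}\le\frac{53.5}{9\cdot2.2\,e}<1.
\]
For $0\le x<t$ we have $|y|=g|h|/G\le\omega\le\tau^2/3$, so it suffices to show $\frac23\tau^2\le\rho$. The ratio $\tau^2/G^8$ is largest at $\tau=5/8$. There $\frac23\tau^2<0.261$ and $\rho=(50/59)^8>0.266$. This proves (ii).

\emph{Case $d\ge3$.} Here $|x|\le4/7$, and \eqref{eq:crude} gives $|\zeta|\le3c_d/\lambda\le3/7$. Therefore
\[
|y|(1+|\zeta|)\le\frac{30}{49}\Bigl(\frac{16}{49}\Bigr)^{d-1}\le e^{3/7-d}\le e^{-2d^2/(2d+1)}\le\Bigl(\frac{2d+1}{2d+2}\Bigr)^{2d^2}\le\rho.
\]
The second inequality holds at $d=3$, where its sides are below $0.066$ and above $0.076$. It persists for larger $d$ because $16/49<1/e$.
\end{proof}

\begin{claim}
Item 5 holds.
\end{claim}

\begin{proof}
We have $\partial_\tau z=h-2(1-x)g^2=3h-2$, so $G\,\partial_\tau\zeta=3h-2-\zeta$. If $h\le1/4$, this is negative because $\zeta\ge-1$. If $h>1/4$, then $x>0$ by item 1, and $g\ge Gx^d$ gives $\zeta\ge h$. Thus $G\,\partial_\tau\zeta\le2h-2<0$.
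\end{proof}

\subsection{Proof of Theorem~\ref{thm:dom}}\label{app:dom}

By item 1 of Lemma~\ref{lem:main}, all $x_{k,i}$ lie in $\mathcal I$. By \eqref{eq:key}, the derivative of the loss at step $k$ is $-4G\,D_k(\tau)$, where
\[
D_k(\tau)=\sum_iw_{k,i}\,\phi(x_{k,i})\,y(x_{k,i},\tau).
\]
By item 5, $D_k$ is strictly decreasing unless it vanishes identically. This proves the uniqueness stated in Section~\ref{sec:alg}. It also shows that for $\tau\in[0,\bar\tau]$,
\begin{equation}\label{eq:opt}
\tau_k<\bar\tau\ \Longrightarrow\ D_k(\tau_k)\le0,\qquad\qquad D_k(\tau)\le0\ \Longrightarrow\ \tau_k\le\tau.
\end{equation}

Suppose that the spectrum of $R_k$ lies in a box $J$ of level $r$. If $b(\max J)\le\bar\tau$, then every term of $D_k(b(\max J))$ is nonpositive by \eqref{eq:key}. So in all cases $\tau_k\le b(\max J)$. By item 2, the spectrum of $R_{k+1}$ lies in a box of level $H(r)$.

The spectrum of $R_0$ lies in a box of level $1-\sigma^2$, and a box of level $r$ is contained in $[-r,r]$. By induction, $\|R_k\|_2\le H^{\circ k}(1-\sigma^2)$. The right side equals $\|R_k^{\rm NS}\|_2$, since $H$ is increasing on $[0,1]$. By \eqref{eq:H} it is at most $(1-\sigma^2)^{(d+1)^k}$.

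At step $K$ the spectrum lies in $[-\bar a,3/4]$, which is a box of level $3/4$. The same induction gives the bound on $R_{K+k}$. Finally, $g>0$ on $\mathcal I$, so $X_k$ is $A$ times a positive definite polynomial in $A^2$. Hence $X_k=\sign(A)(I-R_k)^{1/2}\to\sign(A)$.\qed

\subsection{Proof of Theorem~\ref{thm:acc}}\label{app:acc}

Let $G_k=\lambda+\tau_k$ and $\Gamma_k=\prod_{j<k}G_j$.

\begin{lemma}\label{lem:progress}
The following hold for any sequence $\tau_k\in[0,\bar\tau]$.
\begin{enumerate}
\item $1-x_{k,i}\le\Gamma_k^2s_i^2$. If $x_{k,i}>3/4$, then also $\Gamma_k^2s_i^2\le(1-x_{k,i})/x_{k,i}$.
\item $\sigma\Gamma_K\ge1/2$. If $k<K$, then $x_{k,1}>3/4$ and $\sigma^2\Gamma_k^2<1/3$.
\item Fix weights $w_i\ge0$ with $w_1>0$. Put $\Phi_j=\sum_iw_i\phi(x_{j,i})$ and $\kappa_w^2=\sum_iw_is_i^2/(w_1\sigma^2)$. If $k<K$ and $\Phi_{j+1}\le G_j^2\beta_j\Phi_j$ for all $j<k$, then $\kappa_w^2\prod_{j<k}\beta_j>27/64$.
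\end{enumerate}
\end{lemma}

\begin{proof}
The first inequality follows from $1-h=(1-x)g^2$ and $0<g\le G$. If $h(x,\tau)>3/4$, then $x>t$ and $x\ge h(x,\tau)$. So $x_{k,i}>3/4$ implies $x_{j,i}>3/4$ for all $j\le k$. Along such an orbit, item 3 of Lemma~\ref{lem:main} gives $\frac h{1-h}\le G^{-2}\frac x{1-x}$. Iterating proves part 1.

By part 1, $1/4\le1-x_{K,1}\le\sigma^2\Gamma_K^2$. If $k<K$, then some $x_{k,i}$ exceeds $3/4$. Before step $k$, that orbit stays in the region $x>t$ where $h$ is increasing. By induction, $x_{j,1}\ge x_{j,i}$ for $j\le k$. With part 1, this proves part 2.

For part 3, put $x=x_{k,1}$. Since $\Phi_0\le w_1\sigma^2\kappa_w^2$,
\[
w_1(1-x)x^2\le\Phi_k\le w_1\sigma^2\Gamma_k^2\,\kappa_w^2\prod_{j<k}\beta_j\le w_1\frac{1-x}x\,\kappa_w^2\prod_{j<k}\beta_j.
\]
The claim follows from $x^3>27/64$.
\end{proof}

The lower bound in the theorem follows from $1/2\le\sigma\Gamma_K\le\sigma\Lambda^K$.

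\textbf{Part (a).} We allow any weights $w_{k,i}=w_i$ that do not depend on $k$, with $w_1>0$. Let $\rho_j=(G_j/\Lambda)^m$. Summing \eqref{eq:rho} against $w_i\phi(x_{j,i})$ and using \eqref{eq:key} gives
\begin{equation}\label{eq:step}
\Phi_{j+1}\le G_j^2\bigl(\rho_j\Phi_j+(1-\rho_j)D_j(\tau_j)\bigr)\le G_j^2\rho_j\Phi_j.
\end{equation}
The second inequality holds because, by \eqref{eq:opt}, either $D_j(\tau_j)\le0$ or $\rho_j=1$. If $k<K$, Lemma~\ref{lem:progress} gives
\[
\frac{27}{64}<\kappa_w^2\Bigl(\frac{\Gamma_k}{\Lambda^k}\Bigr)^m\le\kappa_w^2\,3^{-m/2}(\sigma\Lambda^k)^{-m}.
\]
Since $m\ge7$, we obtain
\begin{equation}\label{eq:master}
k<K\ \Longrightarrow\ (\sigma\Lambda^k)^m<\kappa_w^2/16.
\end{equation}
For exact fitting, $w_i=1$ and $\kappa_w=\kappa$. The conclusion of \eqref{eq:master} fails for $k=\lceil\log_\Lambda(\kappa^{2/m}/\sigma)\rceil$, so $K\le k$.

\textbf{Part (b).} We show that $\tau_k=\bar\tau$ for all but $O(q\ln\ln(16n/\sigma))$ steps $k<K$. This suffices, because $\sigma\Gamma_{K-1}<1$ when $K\ge1$. Fix a sufficiently small $\epsilon_0=\epsilon_0(d)>0$. At step $k$, call an index $i$ \emph{far} if $1-x_{k,i}<\epsilon_0$, and \emph{near} if $|x_{k,i}|\le\epsilon_0$.

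\emph{Step 1: indices pass from far to near in bounded time.} Put $|x|_*=|x|+x^2$ if $d=1$ and $x<0$, and $|x|_*=|x|$ otherwise. We claim that $|h(x,\tau)|_*<|x|_*$ for all $x\in\mathcal I\setminus\{0\}$ and all $\tau$.

For $d=1$, use $0\le h(-a,\tau)\le a+a^2-a^3$, and $-(x-x^2)\le h(x,\tau)\le x^2$ for $x>0$. For $d\ge2$ and $x<0$, use Claim~\ref{cl:est}. For $d\ge2$ and $x>0$, use $h\le x^2$, $-h<1/3$ and $-h\le\frac83\bar\tau x^2$.

Let $k_i$ be the first step at which $i$ is not far. The interval $[-\bar a,1-\epsilon_0]$ is compact and invariant. Hence there is $k_*=k_*(d)\ge1$ such that $i$ is near at every step $k\ge k_i+k_*$.

Lemma~\ref{lem:progress} gives $\Gamma_{k_i}^2s_i^2\ge\epsilon_0$, and $\Gamma_{k_i-1}^2s_i^2\le2\epsilon_0$ if $k_i\ge1$. Since $G_k\ge3/2$, the times $k_i$ belonging to one dyadic interval differ by at most $3$. So the windows $[k_i,k_i+k_*)$ cover only $O(q)$ steps. The other steps $k<K$ form $O(q)$ runs of consecutive steps. Within a run, each index is always far or always near, and at least one index is far.

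\emph{Step 2: analysis of one run.} Define
\[
V=\sum_{\rm far}(1-x_i)\ge\sigma^2,\qquad E=\sum_{\rm near}x_i^{2d},\qquad\Delta=\max_{\rm near}|x_i|,\qquad\mu=V/E.
\]
Primes denote values at the next step of the run. If $E=0$, then $D_k>0$, and $\tau_k=\bar\tau$ for the rest of the run. So assume $E>0$.

For small $\epsilon_0$, far indices satisfy $1/2\le x^{2d}z\le\Lambda$. Near indices satisfy $|b(x)|\le\Delta$ and $1\le(1-x)P(1+P)\le3$. By \eqref{eq:key},
\[
GD_k(\tau)\ge V/2-4E\ \text{ for all }\tau,\qquad GD_k(\tau)\le\Lambda V-(\tau-\Delta)E\ \text{ for }\tau\ge\Delta.
\]
By \eqref{eq:opt}, $\tau_k=\bar\tau$ whenever $\mu>8$, and $\tau_k\le\Delta+\Lambda\mu$ always.

Put $C_0=3\Lambda$. By \eqref{eq:H} and \eqref{eq:crude}, near indices satisfy $|x'|\le C_0(\Delta+\mu)|x|$. By Step 1 they also satisfy $|x'|\le(1+\epsilon_0)|x|$. Moreover $V'\ge2V$. Hence
\[
\Delta'\le C_0(\Delta+\mu)\Delta,\qquad\mu'\ge\frac{\mu}{(C_0(\Delta+\mu))^{2d}},\qquad\mu'\ge\tfrac32\mu.
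\]
While $\mu\le\Delta$, we have $2C_0\Delta'\le(2C_0\Delta)^2$, and also $\sigma^2\le V\le\Delta E\le n\Delta$. We may assume $2C_0\epsilon_0\le1/2$, so this lasts for $O(\ln\ln(16n/\sigma))$ steps. At the first step with $\mu>\Delta$,
\[
\mu'\ge\max\bigl(\mu,\ \mu(2C_0\mu)^{-2d}\bigr)\ge1/(2C_0).
\]
After $O(1)$ further steps $\mu>8$, and this persists to the end of the run.\qed

\subsection{Proof of Theorem~\ref{thm:sketch}}\label{app:sketch}

For a Gaussian sketch $S$, the weights $\|Sv_i\|_2^2$ are independent with law $\chi_p^2/p$. Let $W$ and $W'$ be convex combinations of two disjoint sets of these weights. By Jensen's inequality, $\mathbb Ee^{sW}\le(1-2s/p)^{-p/2}$ for all real $s<p/2$, and likewise for $W'$. The Chernoff bound with $2s/p=(v-1)/(2v)$ gives
\begin{equation}\label{eq:chern}
\Pr(W\ge vW')\le\Bigl(\frac{4v}{(1+v)^2}\Bigr)^{p/2},\qquad v>1.
\end{equation}

\textbf{Part (a).} If $n=1$, then $\kappa_w=\kappa$. Otherwise $\kappa_w^2=1+(\kappa^2-1)W/w_1$, where $W$ is a convex combination of $w_2,\dots,w_n$. Take $v=4\delta^{-2/p}$ in \eqref{eq:chern}. With probability at least $1-\delta$, we get $\kappa_w^2\le4\delta^{-2/p}\kappa^2$. Now apply \eqref{eq:master}.

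\textbf{One step with a fresh sketch.} Let $\Phi_j=\sum_i\phi(x_{j,i})$ be the unweighted potential, and condition on $S_0,\dots,S_{j-1}$. Let $\rho_j:[0,\bar\tau]\to(0,1]$ be a continuous function determined by these sketches. Assume that $\rho_j(\bar\tau)=1$, and that $\rho_j(\tau)$ satisfies \eqref{eq:rho} at every $x_{j,i}$ and every $\tau$. Put
\[
\pi_i=\frac{\phi(x_{j,i})}{\Phi_j},\qquad\bar y(\tau)=\sum_i\pi_i\,y(x_{j,i},\tau),\qquad Z_j=1+\frac{\max(\bar y(\tau_j),0)}{\rho_j(\tau_j)},
\]
except that $Z_j=1$ if $\tau_j=\bar\tau$ or $\Phi_j=0$. By \eqref{eq:key} and \eqref{eq:rho},
\begin{equation}\label{eq:fresh}
\Phi_{j+1}\le G_j^2\,\rho_j(\tau_j)\,Z_j\,\Phi_j.
\end{equation}

We bound the tail of $Z_j$. Fix $v>1$, and let $\tau^\circ$ be the largest $\tau$ with $\bar y(\tau)\ge(v-1)\rho_j(\tau)$. If no such $\tau$ exists, then $Z_j<v$. The point $\tau^\circ$ does not depend on $S_j$. On the event $Z_j\ge v$ we have $\tau_j\le\tau^\circ$ and $\tau_j<\bar\tau$. By monotonicity and \eqref{eq:opt}, $D_j(\tau^\circ)\le D_j(\tau_j)\le0$.

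Split the sum $\bar y(\tau^\circ)=y_+-y_-$ into its positive and negative terms. By \eqref{eq:rho}, $y_-\le\rho_j(\tau^\circ)$. Hence $y_+>0$ and $y_+\ge vy_-$. If $y_-=0$, then $D_j(\tau^\circ)>0$ almost surely. Otherwise $D_j(\tau^\circ)=\Phi_j(y_+W'-y_-W)$ with $W,W'$ as in \eqref{eq:chern}, and $D_j(\tau^\circ)\le0$ forces $W\ge vW'$. So \eqref{eq:chern} bounds $\Pr(Z_j\ge v)$.

Taking $v=e^{2s/\sqrt p}$ with $s>0$ gives
\[
\Pr\bigl(\tfrac{\sqrt p}2\ln Z_j\ge s\bigr)\le\cosh(s/\sqrt p)^{-p}\le\frac1{\cosh s}\le2e^{-s}.
\]
The middle step uses the concavity of $x\mapsto\ln\cosh\sqrt x$. Thus the conditional expectation of $Z_j^{\sqrt p/4}$ is at most $2\sqrt2<3$. By the tower property and Markov's inequality, for each fixed $k$, with probability at least $1-\delta$,
\begin{equation}\label{eq:prodZ}
\prod_{j<k}Z_j\le(3^k/\delta)^{4/\sqrt p}.
\end{equation}

\textbf{Part (b).} Take $\rho_j(\tau)=(G/\Lambda)^m$, and let $k$ be the integer in the statement. Suppose that $k<K$ and that \eqref{eq:prodZ} holds. The derivation of \eqref{eq:master}, with \eqref{eq:fresh} in place of \eqref{eq:step}, gives $(\sigma\Lambda^k)^m<\kappa^2(3^k/\delta)^{4/\sqrt p}$. Since $m\ln\Lambda\ge7\ln2>4\ln3$,
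\[
k<\log_\Lambda(\kappa^\gamma/\sigma)+p^{-1/2}\bigl(k+\ln(1/\delta)\bigr).
\]
This contradicts the choice of $k$.

\textbf{Part (c).} Let $a_j=\max(0,-\min_ix_{j,i})$. Then $a_0=0$, and \eqref{eq:H} and \eqref{eq:crude} give $a_{j+1}\le a_j/3+3\tau_j$. Hence $\sum_{j<k}a_j\le\frac92\sum_{j<k}\tau_j$ for every $k$. Set
\[
C_1=\max(2,1/\bar\tau),\qquad\eta=\frac{(\kappa/\delta)^{-8/L}}{2304\,C_1},\qquad\rho_j(\tau)=\min\{1,\ C_1(\tau+a_j+\eta)\}.
\]
By \eqref{eq:crude} and $|\zeta|\le1$, we have $\rho_j(\tau)\ge-\zeta(x_{j,i},\tau)$. So this choice is allowed by item 4 of Lemma~\ref{lem:main}.

Put $\eta'=\eta/(\Lambda\ln\lambda)\le1$ and $k=\lceil L/(1+\eta')\rceil\ge L/2$. Suppose that $k<K$ and that \eqref{eq:prodZ} holds. Let $\hat\tau$ be the average of $\tau_0,\dots,\tau_{k-1}$. Lemma~\ref{lem:progress}, \eqref{eq:fresh} and AM--GM give
\[
\frac{27}{64}<\kappa^2\bigl(6C_1(\hat\tau+\eta)\bigr)^k\,81^k\,\delta^{-4}.
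\]
Therefore $6C_1(\hat\tau+\eta)\ge\frac1{192}(\kappa/\delta)^{-8/L}=12C_1\eta$, that is, $\hat\tau\ge\eta$. Since $\ln G_j\ge\ln\lambda+\tau_j/\Lambda$,
\[
\ln\Gamma_k\ge k(1+\eta')\ln\lambda\ge\ln(1/\sigma).
\]
This contradicts $\sigma^2\Gamma_k^2<1/3$. So $K\le k\le L(1-\eta'/2)+1$ with probability at least $1-\delta$. For exact fitting, \eqref{eq:opt} gives $Z_j=1$, and the same argument applies with $\delta=1$.\qed

\subsection{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

Let $0<\eta\le\eta_0$, where $\eta_0=\eta_0(d)$ is sufficiently small, and put $T=\ln(1/\eta)$. We construct a spectrum that keeps $\tau_k\le\eta$. For positive eigenvalues we use the coordinate $\xi=\ln(1/x)$, in which one step is $\Psi_\tau(\xi)=-\ln h(e^{-\xi},\tau)$.

\begin{claim}\label{cl:grid}
For $0\le\tau\le\eta$, on the interval $(0,\frac78T]$ the map $\Psi_\tau$ is increasing and $\Psi_\tau(\xi)/\xi$ is nonincreasing.
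\end{claim}

\begin{proof}
Here $x=e^{-\xi}\ge\eta^{7/8}>\eta/c_{d+1}\ge t$, so $h$ is positive and increasing. Also $\tau/x\le x^{1/7}$. By \eqref{eq:dx} and \eqref{eq:fac}, for small $x$,
\begin{equation}\label{eq:asym}
h=2c_{d+1}x^{d+1}\bigl(1+O(x^{1/7})\bigr),\qquad\Psi_\tau'(\xi)=\frac{x\,\partial_xh}h=d+1+O(x^{1/7}).
\end{equation}
Hence $\xi\Psi_\tau'-\Psi_\tau=\ln(2c_{d+1})+O(\xi e^{-\xi/7})$. Since $2c_{d+1}\le3/4$, this is negative for $\xi\ge\xi_*$, where $\xi_*$ depends only on $d$.

The polynomial $H$ is a positive combination of at least two monomials, so $\Psi_0''<0$. By compactness, $\Psi_\tau''<0$ on $[0,\xi_*]$ for all small $\tau$. Since $\Psi_\tau(0)=0$, the ratio $\Psi_\tau(\xi)/\xi$ is nonincreasing there as well.
\end{proof}

Assume $1-\sigma^2>\eta^{3/4}$. From now on the second index labels clusters of equal eigenvalues. Put
\[
\xi_{0,j}=(7/6)^j\ln\frac1{1-\sigma^2}\quad(0\le j\le j_*),\qquad M=\bigl\lceil5\Lambda\,\eta^{-2d(d+1)-1}\bigr\rceil,
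\]
where $j_*$ is the first index with $\xi_{0,j_*}\ge\frac32T$. Let $A_\eta$ be the diagonal matrix in which $(1-e^{-\xi_{0,j}})^{1/2}$ occurs $M^j$ times. Its smallest entry is $\sigma$.

\begin{claim}\label{cl:slow}
For exact fitting on $A_\eta$, if $x_{l,0}>\eta^{3/4}$ for all $l<k$, then $\tau_k\le\eta$.
\end{claim}

\begin{proof}
We show by induction on $k$ that there is an index $i$ with these properties:
\begin{enumerate}
\item[(P1)] $x_{k,j}>0$ for $j\le i$, and $1\le\xi_{k,j+1}/\xi_{k,j}\le7/6$ for $j<i$;
\item[(P2)] $\eta^{d+1}\le x_{k,i}\le\eta^{3/2}$;
\item[(P3)] $|x_{k,j}|\le\eta^{5/4}$ for $j\ge i$.
\end{enumerate}
For $k=0$ take $i=j_*$, noting that $\xi_{0,j_*}\le\frac74T$.

These properties imply $\tau_k\le\eta$. Consider $GD_k(\eta)=\sum_jM^j(1-x_{k,j})x_{k,j}^{2d}\,z(x_{k,j},\eta)$. For $j\ge i$, (P3) and \eqref{eq:key} give $(1-x_{k,j})z\le-\eta/2$. By (P2), these clusters contribute at most $-\frac12M^i\eta^{2d(d+1)+1}$. The clusters $j<i$ contribute at most $2\Lambda M^{i-1}$. The choice of $M$ makes the total negative, and \eqref{eq:opt} gives $\tau_k\le\eta$.

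For the induction step, suppose $x_{k,0}>\eta^{3/4}$. Let $i'$ be the first index with $\xi_{k,i'}\ge\frac34T$. Then $1\le i'\le i$ and $\xi_{k,i'}\le\frac78T$. We check the three properties at step $k+1$ with index $i'$. Claim~\ref{cl:grid} gives (P1). Since $\eta^{7/8}\le x_{k,i'}\le\eta^{3/4}$, \eqref{eq:H} and \eqref{eq:asym} give (P2). For $j\ge i'$ we have $|x_{k,j}|\le\eta^{3/4}$, so \eqref{eq:H} and \eqref{eq:crude} give $|x_{k+1,j}|\le\eta^{3/2}+3\eta^{7/4}\le\eta^{5/4}$. This is (P3).
\end{proof}

\textbf{Part (a).} Fix $\sigma$ and $k$, and let $\eta\to0$. By Claim~\ref{cl:slow} and induction on $l\le k$, we have $x_{l,0}\to H^{\circ l}(1-\sigma^2)>0$. Hence $\sup_A\|R_k\|_2\ge\|R_k^{\rm NS}\|_2$. Theorem~\ref{thm:dom} gives the reverse inequality.

\textbf{Part (b).} Let $1/L\le\eta\le\eta_0$. On $A_\eta$, Lemma~\ref{lem:progress} gives $x_{k,0}>3/4$ for $k<K$. So Claim~\ref{cl:slow} applies at all these steps, and $\sigma(\lambda+\eta)^K\ge1/2$. Since $\lambda\ge3/2$, this implies
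\[
K\ge L(1-2\eta)-2.
\]
We have $j_*=O(L+\ln T)=O(L)$ and $\ln M=O(T)$. The dimension satisfies $n\le2M^{j_*}$, and $\kappa\le\sqrt n/\sigma$. Hence $\ln\kappa\le C_2LT$ for some $C_2=C_2(d)$.

Given $N$, choose $\eta=\max(N^{-1/(C_2L)},1/L)$. If $\eta\le\eta_0$, then $A_\eta$ has $\kappa\le N$ and $K\ge L-2LN^{-1/(C_2L)}-4$. If $\eta>\eta_0$, the claimed lower bound is nonpositive once $C\ge\max(C_2,1/\eta_0)$, and the $1\times1$ matrix $(\sigma)$ suffices.\qed

\end{document}
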